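# A Direct Proof for General Indefinite Backward Stochastic Linear-Quadratic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Wen and Xiong found the optimal control and the value function of the backward stochastic linear-quadratic problem with indefinite weights, cross terms and nonhomogeneous terms, assuming bounded deterministic coefficient matrices and a uniformly convex cost. We give a short proof of their theorem under the same assumptions, correcting some misprints in its statement. The proof includes the solvability of the Riccati equation, previously obtained through a limit of penalized forward problems. Here the formula for the value function, evaluated at two deterministic pulses, gives a priori bounds for the Riccati equation, and continuation from a linear equation gives its solution.

**Key words:** Backward stochastic differential equation, indefinite linear-quadratic control, Riccati equation, a priori estimate, method of continuation.

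**AMS subject classifications.** 93E20, 49N10, 49N35.

## 1 Introduction

Backward stochastic differential equations (BSDEs, for short), which go back to Bismut [1] and Pardoux–Peng [7], describe systems that must meet a random terminal target. This paper concerns their control under a quadratic cost.

Let $W$ be a one-dimensional Brownian motion on a complete probability space, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. The state equation on $[0,T]$ is
$$
dY=(AY+Bu+CZ+f)\,dt+Z\,dW,\qquad Y(T)=\xi. \tag{1.1}
$$
Here $\xi$ is an $\mathbb R^n$-valued, square-integrable, $\mathcal F_T$-measurable random variable. The control $u$ lies in the space $\mathcal U$ of $\mathbb R^m$-valued progressively measurable processes with $\|u\|^2=\mathbb E\int_0^T|u|^2dt<\infty$. With
$$
w=\begin{pmatrix}Z\\u\end{pmatrix},\quad S=\begin{pmatrix}S_1\\S_2\end{pmatrix},\quad R=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix},\quad \rho=\begin{pmatrix}\rho_1\\\rho_2\end{pmatrix},
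$$
the cost is
$$
\begin{aligned}
J(\xi;u)=\mathbb E\Big\{&\langle GY(0),Y(0)\rangle+2\langle g,Y(0)\rangle\\
&+\int_0^T\big[\langle QY,Y\rangle+2\langle SY,w\rangle+\langle Rw,w\rangle+2\langle q,Y\rangle+2\langle\rho,w\rangle\big]dt\Big\}.
\end{aligned}\tag{1.2}
$$
All matrices are bounded and deterministic. The weights $G,Q,R$ are symmetric and may be indefinite.

**Problem (BSLQ).** Given $\xi$, compute $V(\xi)=\inf_{u\in\mathcal U}J(\xi;u)$ and a control that attains it.

We write $J^0$ for the cost when $f,g,q,\rho$ are zero.

Lim–Zhou [6] solved the homogeneous problem with definite weights and no cross terms, using a limit of forward problems. Sun–Wu–Xiong [11] treated the homogeneous indefinite problem when $J^0(0;\cdot)$ is uniformly convex. Under the same condition, Sun–Wen–Xiong [10] solved the nonhomogeneous problem; see also Sun–Wang–Wen [9, Section 2.1].

The hard step is to solve a Riccati equation containing $(I+\Sigma R_{11})^{-1}$, where $\Sigma$ is the unknown and $R_{11}$ is indefinite and only measurable in time. In [9, 10] this step is quoted from [11], where it is done as follows.

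1. Forward problems with terminal penalty $\lambda|X(T)|^2$ are shown to be uniformly convex for large $\lambda$.
2. Their Riccati equations are solved by the theorem of Sun–Li–Yong [8].
3. The solutions are shown to be positive definite and are inverted.
4. One lets $\lambda\to\infty$ and proves that $I+\Sigma R_{11}$ has a bounded inverse in the limit.

The extensions by Wang–Zhang [12] to mean-field systems and by Li–Yu–Yue [5] to partial information also use forward problems and a limit. We know of no earlier proof that avoids this route.

Our proof needs none of these four steps. The Riccati equation does not involve $q$ or $\rho_1$, so the formula for $V$ can be tested with any choice of them. A short pulse in $\rho_1$ bounds $(I+\Sigma R_{11})^{-1}\Sigma$, and a short pulse in $q$ bounds $\Sigma$. These bounds persist when $S$ and $R_{11}$ are scaled down to zero, where the Riccati equation is linear. Gronwall's inequality then gives existence and uniqueness. We also shorten the verification of the optimal control and of the value function by collecting the algebra in one symmetric block matrix.

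Several ingredients are borrowed. The variational identity of Section 3, the reduction opening Section 4 and the formulas to be verified come from [10, 11]. Testing uniform convexity on short intervals is a familiar device in the forward theory; see [8]. The method of continuation is classical, and was applied to forward-backward equations (FBSDEs) by Hu–Peng [4] and Yong [13]. Du [3] studied forward Riccati equations by varying the weights with the dynamics fixed. Our contribution is to extract the a priori bounds from the nonhomogeneous value function, and the short proof that results.

Section 2 lists the assumptions and the textbook facts we use. Section 3 gives the optimality condition. Section 4 proves the main result, Theorem 4.4, and Section 5 concludes.

## 2 Preliminaries

Matrices carry the operator norm, and $\mathbb S^n$ is the space of symmetric $n\times n$ matrices. Relations between measurable functions hold almost everywhere. We use three spaces of progressively measurable processes $h$:

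- $L^2_{\mathbb F}$, defined by $\mathbb E\int_0^T|h|^2dt<\infty$;
- $L^2_{\mathbb F}(\Omega;L^1)$, defined by $\mathbb E(\int_0^T|h|\,dt)^2<\infty$;
- $L^2_{\mathbb F}(\Omega;C)$, the continuous processes with $\mathbb E\sup_t|h(t)|^2<\infty$.

**(A1)** $A,B,C$ are deterministic, measurable and bounded, and $f\in L^2_{\mathbb F}$.

**(A2)** $G\in\mathbb S^n$ and $g\in\mathbb R^n$. The functions $Q,S,R$ are deterministic, measurable and bounded, with $Q,R$ symmetric. Also $q\in L^2_{\mathbb F}(\Omega;L^1)$ and $\rho_1,\rho_2\in L^2_{\mathbb F}$.

In [10], $\rho_1$ is listed in the same space as $q$. However, $Z$ runs through all of $L^2_{\mathbb F}$ as $\xi$ varies, so $\rho_1\in L^2_{\mathbb F}$ is necessary for (1.2) to be defined.

We use the standard theory of linear equations [14, Chapters 3 and 4]. Consider a linear SDE or BSDE with bounded coefficients and square-integrable initial or terminal value. Suppose that its free drift term is in $L^2_{\mathbb F}(\Omega;L^1)$ and, for an SDE, that its free diffusion term is in $L^2_{\mathbb F}$. Then it has a unique solution in $L^2_{\mathbb F}(\Omega;C)$ with diffusion in $L^2_{\mathbb F}$. In particular, the stochastic integrals in our uses of Itô's formula have mean zero. Moreover, there is $K>0$, depending only on $A,B,C,T$, such that the solution of (1.1) with $\xi=0$, $f=0$ satisfies
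$$
\mathbb E\Big[\sup_t|Y(t)|^2+\int_0^T|Z|^2dt\Big]\le K\|u\|^2. \tag{2.1}
$$

We also use Carathéodory's theorem [2, Chapter 2]. If the right side of an ordinary differential equation is bounded, measurable in time and Lipschitz in the unknown on a region, then a local solution exists and continues until it reaches the boundary of that region.

## 3 A characterization of optimal controls in terms of FBSDEs

This section recalls [10, Theorem 3.1] with its proof. Given a control $u$ with state $(Y,Z)$, define the adjoint process $X$ by
$$
\begin{aligned}
dX={}&(-A^\top X+QY+S_1^\top Z+S_2^\top u+q)\,dt\\
&+(-C^\top X+S_1Y+R_{11}Z+R_{12}u+\rho_1)\,dW,\qquad X(0)=GY(0)+g,
\end{aligned}\tag{3.1}
$$
and put $\Delta=S_2Y+R_{21}Z+R_{22}u+\rho_2-B^\top X$.

**Theorem 3.1.** *Under (A1) and (A2), for every $\hat u\in\mathcal U$,*
$$
J(\xi;u+\hat u)-J(\xi;u)=J^0(0;\hat u)+2\,\mathbb E\int_0^T\langle\Delta,\hat u\rangle\,dt. \tag{3.2}
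$$
*Hence $u$ is optimal exactly when $J^0(0;\cdot)\ge0$ and $\Delta=0$.*

*Proof.* Let $(\hat Y,\hat Z)$ solve (1.1) with control $\hat u$ and $\xi=0$, $f=0$, and let $\hat w$ be the column $(\hat Z,\hat u)$. Expanding (1.2), the left side of (3.2) equals
$$
J^0(0;\hat u)+2\,\mathbb E\Big\{\langle X(0),\hat Y(0)\rangle+\int_0^T\big[\langle QY+S^\top w+q,\hat Y\rangle+\langle SY+Rw+\rho,\hat w\rangle\big]dt\Big\}.
$$
The last integrand exceeds the drift of $\langle X,\hat Y\rangle$ by $\langle\Delta,\hat u\rangle$. Since $\hat Y(T)=0$, Itô's formula gives (3.2). For the final assertion, replace $\hat u$ by $\varepsilon\hat u$, $\varepsilon\in\mathbb R$. ∎

## 4 Construction of optimal controls

From now on the cost is uniformly convex:

**(A3)** For some $\delta>0$, $J^0(0;u)\ge\delta\|u\|^2$ for all $u\in\mathcal U$.

Take $\xi=0$, $f=0$ and $u=x\mathbf 1_{[t,t+\varepsilon]}$ with $x\in\mathbb R^m$. Then $Z=0$ and $Y=O(\varepsilon)$ uniformly, so (A3) gives
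$$
\int_t^{t+\varepsilon}\langle R_{22}x,x\rangle\,ds+O(\varepsilon^2)\ge\delta\varepsilon|x|^2.
$$
By Lebesgue's differentiation theorem, $R_{22}\ge\delta I$.

Next we remove $G$, $Q$ and $R_{12}$. Let $F=R_{22}^{-1}R_{21}$, and let $H$ solve the linear equation
$$
\dot H+HA+A^\top H+Q=0,\qquad H(0)=-G.
$$
Set $v=u+FZ$ and
$$
\begin{aligned}
\tilde C&=C-BF,&\tilde S_1&=S_1-F^\top S_2+\tilde C^\top H,&\tilde S_2&=S_2+B^\top H,\\
\tilde q&=q+Hf,&\tilde R_{11}&=R_{11}-R_{12}F+H,&\tilde\rho_1&=\rho_1-F^\top\rho_2.
\end{aligned}\tag{4.1}
$$
The drift in (1.1) becomes $AY+Bv+\tilde CZ+f$. For fixed $\xi$, the map $u\mapsto v$ is a bijection of $\mathcal U$: to invert it, solve the BSDE with this drift and put $u=v-FZ$. Itô's formula for $\langle HY,Y\rangle$ gives
$$
\begin{aligned}
&\mathbb E\Big[\langle GY(0),Y(0)\rangle+\int_0^T\langle QY,Y\rangle dt\Big]\\
&\qquad=-\mathbb E\langle H(T)\xi,\xi\rangle+\mathbb E\int_0^T\big[2\langle HY,Bv+\tilde CZ+f\rangle+\langle HZ,Z\rangle\big]dt.
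\end{aligned}
$$
Substituting this and $u=v-FZ$ in (1.2), we get
$$
J(\xi;u)=\tilde J(\xi;v)-\mathbb E\langle H(T)\xi,\xi\rangle. \tag{4.2}
$$
Here $\tilde J$ is the cost of the problem with the data (4.1), with $A,B,f,g,R_{22},\rho_2$ unchanged, and with
$$
G=0,\qquad Q=0,\qquad R_{12}=R_{21}^\top=0. \tag{4.3}
$$
The new problem satisfies (A1) and (A2). It satisfies (A3) with another constant, because (2.1) gives $\|v\|\le(1+\sqrt K\|F\|_\infty)\|u\|$ when $\xi=0$, $f=0$. It therefore suffices to treat the case (4.3).

### 4.1 The case of (4.3)

For an $\mathbb S^n$-valued function $\Sigma$, write
$$
\mathcal B=B+\Sigma S_2^\top,\qquad\mathcal C=C+\Sigma S_1^\top,\qquad\Lambda=(I+\Sigma R_{11})^{-1},\qquad N=\Lambda\Sigma.
$$
The Riccati equation is
$$
\dot\Sigma=A\Sigma+\Sigma A^\top-\mathcal BR_{22}^{-1}\mathcal B^\top-\mathcal CN\mathcal C^\top,\qquad\Sigma(T)=0. \tag{4.4}
$$
A *solution* is an absolutely continuous $\Sigma:[0,T]\to\mathbb S^n$ for which $\Lambda$ exists and (4.4) holds almost everywhere. We call it *regular* if $\Lambda$ is essentially bounded.

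**Proposition 4.1.** *Assume (A1)–(A3) and (4.3), and put $\kappa=K/\delta$. Then (4.4) has exactly one solution. It is regular, and*
$$
0\le N\le\kappa I,\qquad 0\le\Sigma\le\kappa I. \tag{4.5}
$$

We first show, without using this proposition, that any regular solution yields the optimal control and the value function. The proposition will then be deduced from the value function.

Introduce $\Gamma=(\mathcal C,\ \mathcal B,\ 0)$ and the symmetric matrix
$$
M=\begin{pmatrix}R_{11}&0&I\\0&R_{22}&0\\I&0&-\Sigma\end{pmatrix},\qquad\text{with}\qquad
M^{-1}=\begin{pmatrix}N&0&\Lambda\\0&R_{22}^{-1}&0\\\Lambda^\top&0&-R_{11}\Lambda\end{pmatrix}. \tag{4.6}
$$
Computing the kernel shows that $M$ is invertible exactly when $I+\Sigma R_{11}$ is. The formula for $M^{-1}$ is checked by multiplication, using $\Lambda\Sigma=\Sigma\Lambda^\top$. In particular, $N$ and $R_{11}\Lambda$ are symmetric. Equation (4.4) now reads
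$$
\dot\Sigma=A\Sigma+\Sigma A^\top-\Gamma M^{-1}\Gamma^\top,\qquad\Sigma(T)=0. \tag{4.7}
$$

Given a regular solution, let $(\varphi,\beta)$ solve the linear BSDE
$$
d\varphi=(A\varphi-\Gamma M^{-1}r+\Sigma q+f)\,dt+\beta\,dW,\qquad\varphi(T)=\xi, \tag{4.8}
$$
and then let $X$ solve the linear SDE
$$
dX=(-A^\top X+S_1^\top Z+S_2^\top u+q)\,dt-k\,dW,\qquad X(0)=g. \tag{4.9}
$$
In these equations $r,Z,u,k$ stand for the affine expressions
$$
r=\begin{pmatrix}r_1\\r_2\\-\beta\end{pmatrix}=\begin{pmatrix}S_1\varphi+\rho_1\\S_2\varphi+\rho_2\\-\beta\end{pmatrix},\qquad
y=\begin{pmatrix}Z\\u\\k\end{pmatrix}=M^{-1}(\Gamma^\top X-r). \tag{4.10}
$$
Since $M^{-1}$ is bounded, both equations are uniquely solvable and $y\in L^2_{\mathbb F}$.

**Theorem 4.2.** *Assume (A1)–(A3) and (4.3), and let $\Sigma$ be a regular solution of (4.4). Then the process $u$ in (4.10) is the unique optimal control for $\xi$. Its state is $(Y,Z)$, where $Y=\varphi-\Sigma X$.*

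*Proof.* The three rows of $My=\Gamma^\top X-r$ are
$$
-k=-C^\top X+S_1Y+R_{11}Z+\rho_1,\qquad S_2Y+R_{22}u+\rho_2=B^\top X,\qquad Z=\beta+\Sigma k. \tag{4.11}
$$
By the third, the diffusion of $Y$ is $Z$. Put $p=S_1^\top Z+S_2^\top u+q$. By (4.7)–(4.10), the drift of $Y$ is
$$
\begin{aligned}
&A\varphi-\Gamma M^{-1}r+\Sigma q+f-(A\Sigma+\Sigma A^\top-\Gamma M^{-1}\Gamma^\top)X-\Sigma(p-A^\top X)\\
&\qquad=AY+\Gamma y-\Sigma(p-q)+f=AY+Bu+CZ+f.
\end{aligned}
$$
As $Y(T)=\xi$, the pair $(Y,Z)$ is the state for $u$. The first relation in (4.11) shows that $X$ solves (3.1), and the second says that $\Delta=0$. By (3.2) and (A3), $u$ is the unique minimizer. ∎

**Theorem 4.3.** *Under the assumptions of Theorem 4.2,*
$$
V(\xi)=\mathbb E\Big\{2\langle g,\varphi(0)\rangle-\langle\Sigma(0)g,g\rangle+\int_0^T\big[2\langle q,\varphi\rangle-\langle M^{-1}r,r\rangle\big]dt\Big\}. \tag{4.12}
$$

*Proof.* Put $h=\langle R_{11}Z+2r_1,Z\rangle+\langle R_{22}u+2r_2,u\rangle$. Since $Y=\varphi-\Sigma X$, the integrand of (1.2) along the optimal control is
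$$
\ell=h+2\langle q,\varphi\rangle-2\langle\Sigma X,p\rangle.
$$
By (4.7) and (4.9), the drift of $\langle\Sigma X,X\rangle$ is
$$
b=2\langle\Sigma X,p\rangle+\langle\Sigma k,k\rangle-\langle M^{-1}\Gamma^\top X,\Gamma^\top X\rangle.
$$
From $\Gamma^\top X=My+r$ and $Z-\beta=\Sigma k$ we obtain
$$
\langle M^{-1}\Gamma^\top X,\Gamma^\top X\rangle-\langle M^{-1}r,r\rangle=\langle My+2r,y\rangle=h+\langle\Sigma k,k\rangle.
$$
Hence $\ell+b=2\langle q,\varphi\rangle-\langle M^{-1}r,r\rangle$. Integrate, and use $\mathbb E\int_0^Tb\,dt=-\langle\Sigma(0)g,g\rangle$ and $Y(0)=\varphi(0)-\Sigma(0)g$. ∎

*Proof of Proposition 4.1.* **Step 1: every regular solution satisfies (4.5).**

Neither (4.4) nor (A3) involves $\xi,f,g,q,\rho$, so we may choose these data freely. Take $\xi,f,g,\rho_2$ to be zero and $q,\rho_1$ to be deterministic. Then $\beta=0$, and (4.8) becomes the ordinary differential equation
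$$
\dot\varphi=\hat A\varphi-\mathcal CN\rho_1+\Sigma q,\qquad\varphi(T)=0, \tag{4.13}
$$
where $\hat A=A-\mathcal CNS_1-\mathcal BR_{22}^{-1}S_2$ is bounded.

Define $a\ge0$ by $a^2=(\int_0^T|q|\,ds)^2+\int_0^T|\rho_1|^2ds$. By (A3), (2.1) and the Cauchy–Schwarz inequality, every $u\in\mathcal U$ satisfies
$$
J(0;u)\ge\delta\|u\|^2-2a\sqrt K\,\|u\|\ge-\kappa a^2.
$$
Also $J(0;0)=0$. Thus $0\le-V(0)\le\kappa a^2$, which by (4.12) means
$$
0\le\int_0^T\big[\langle N(S_1\varphi+\rho_1),S_1\varphi+\rho_1\rangle+\langle R_{22}^{-1}S_2\varphi,S_2\varphi\rangle-2\langle q,\varphi\rangle\big]ds\le\kappa a^2. \tag{4.14}
$$
Fix $x\in\mathbb R^n$ and $t<T$, and let $\varepsilon\downarrow0$. The error terms below may depend on the given solution $\Sigma$, but they disappear in the limit.

First take $q=0$ and $\rho_1=x\mathbf 1_{[t,t+\varepsilon]}$. By (4.13), $\varphi=O(\varepsilon)$ uniformly, so (4.14) gives
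$$
0\le\int_t^{t+\varepsilon}\langle Nx,x\rangle\,ds+O(\varepsilon^2)\le\kappa\varepsilon|x|^2.
$$
Therefore $0\le N\le\kappa I$ at every Lebesgue point of $N$.

Next take $\rho_1=0$ and $q=x\mathbf 1_{[t,t+\varepsilon]}$. Again $\varphi=O(\varepsilon)$, and $\varphi(t+\varepsilon)=0$. Since $\Sigma$ is continuous, (4.13) gives
$$
\varphi(s)=-(t+\varepsilon-s)\Sigma(t)x+o(\varepsilon)\quad\text{uniformly on }[t,t+\varepsilon].
$$
The first two terms in (4.14) are now known to be nonnegative. Dropping them leaves
$$
\varepsilon^2\langle\Sigma(t)x,x\rangle+o(\varepsilon^2)\le\kappa\varepsilon^2|x|^2,
$$
so $\Sigma\le\kappa I$.

Finally, let $\dot\Phi=-\Phi A$, $\Phi(0)=I$. By (4.4) and $N\ge0$, the function $\Phi\Sigma\Phi^\top$ is nonincreasing. It vanishes at $T$, and $\Phi$ is invertible, so $\Sigma\ge0$.

**Step 2: continuation.**

For $\theta\in[0,1]$, replace $(S_1,S_2,R_{11})$ by $(\theta S_1,\theta S_2,\theta R_{11})$. This leaves $K$ unchanged. It also preserves (A3) with the same $\delta$, because the new homogeneous cost is
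$$
\theta J^0(0;u)+(1-\theta)\,\mathbb E\int_0^T\langle R_{22}u,u\rangle dt\ge\delta\|u\|^2.
$$
Let $M(t,\theta,P)$ and $\Psi(t,\theta,P)$ denote the corresponding matrix $M$ and right side of (4.7), evaluated at $\Sigma=P\in\mathbb S^n$. For $\theta=0$ the Riccati equation is linear and $\Lambda=I$, so it has a regular solution.

Suppose that $\Sigma_\theta$ is a regular solution for some $\theta$. Step 1, the identity $\Lambda=I-\theta NR_{11}$ and (4.6) give
$$
|\Sigma_\theta(t)|\le\kappa,\qquad|M(t,\theta,\Sigma_\theta(t))^{-1}|\le L,
$$
with $L$ independent of $\theta$. Put $\eta=[2L(1+\|R_{11}\|_\infty)]^{-1}$ and consider the convex set
$$
D_t=\{(\theta',P)\in[0,1]\times\mathbb S^n:\ |\theta'-\theta|\le\eta,\ |P-\Sigma_\theta(t)|\le\eta\}.
$$
On $D_t$, the matrix $M(t,\theta',P)$ is within $1/(2L)$ of $M(t,\theta,\Sigma_\theta(t))$, so it has an inverse of norm at most $2L$. Consequently, for almost every $t$, the map $\Psi(t,\cdot,\cdot)$ is bounded and Lipschitz on $D_t$, with a constant $c$ independent of $t$ and $\theta$.

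Let $\theta'\in[0,1]$ satisfy $|\theta'-\theta|\le\eta e^{-cT}$. Solve $\dot P=\Psi(t,\theta',P)$, $P(T)=0$, backward from $T$. As long as $(\theta',P(t))\in D_t$,
$$
|P(t)-\Sigma_\theta(t)|\le c\int_t^T\big(|\theta'-\theta|+|P-\Sigma_\theta|\big)ds,
$$
and Gronwall's inequality gives
$$
|P(t)-\Sigma_\theta(t)|\le(e^{cT}-1)|\theta'-\theta|<\eta. \tag{4.15}
$$
So $|P-\Sigma_\theta|$ never reaches $\eta$, and $P$ extends to a regular solution on $[0,T]$. The step $\eta e^{-cT}$ does not depend on $\theta$, so finitely many steps lead from $\theta=0$ to $\theta=1$.

For uniqueness, take $\theta'=\theta=1$ and let $P$ be any solution of (4.4). It is continuous and vanishes at $T$, so the argument for (4.15) applies and gives $P=\Sigma_1$. ∎

### 4.2 The general case

We now drop (4.3). With $H$ and the data (4.1), redefine
$$
\mathcal B=B+\Sigma\tilde S_2^\top,\qquad\mathcal C=\tilde C+\Sigma\tilde S_1^\top,\qquad\Lambda=(I+\Sigma\tilde R_{11})^{-1},
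$$
$$
r_1=\tilde S_1\varphi+\tilde\rho_1,\qquad r_2=\tilde S_2\varphi+\rho_2.
$$

**Theorem 4.4.** *Assume (A1)–(A3). Then $R_{22}\ge\delta I$, and the equation*
$$
\dot\Sigma-A\Sigma-\Sigma A^\top+\mathcal BR_{22}^{-1}\mathcal B^\top+\mathcal C\Lambda\Sigma\mathcal C^\top=0,\qquad\Sigma(T)=0,
$$
*has a unique solution. This solution is positive semidefinite, and $\Lambda$ is essentially bounded. Given $\xi$, let $(\varphi,\beta)$ and $X$ be the unique solutions of the linear equations*
$$
\begin{aligned}
d\varphi&=\big[A\varphi+\mathcal C\Lambda(\beta-\Sigma r_1)-\mathcal BR_{22}^{-1}r_2+\Sigma\tilde q+f\big]dt+\beta\,dW,&\varphi(T)&=\xi,\\
dX&=\big[-A^\top X+\tilde S_1^\top Z+\tilde S_2^\top v+\tilde q\big]dt-\Lambda^\top\big[\mathcal C^\top X-r_1-\tilde R_{11}\beta\big]dW,&X(0)&=g,
\end{aligned}
$$
*where $Z=\Lambda[\Sigma(\mathcal C^\top X-r_1)+\beta]$ and $v=R_{22}^{-1}(\mathcal B^\top X-r_2)$.*

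*(i) Problem (BSLQ) has exactly one optimal control, namely*
$$
u=R_{22}^{-1}\Big\{\mathcal B^\top X-r_2-R_{21}\Lambda\big[\Sigma(\mathcal C^\top X-r_1)+\beta\big]\Big\}.
$$

*(ii) Its value is*
$$
\begin{aligned}
V(\xi)=\mathbb E\Big\{&-\langle H(T)\xi,\xi\rangle+2\langle g,\varphi(0)\rangle-\langle\Sigma(0)g,g\rangle\\
&+\int_0^T\big[2\langle\tilde q,\varphi\rangle-\langle\Lambda\Sigma r_1,r_1\rangle-\langle R_{22}^{-1}r_2,r_2\rangle+2\langle\Lambda\beta,r_1\rangle+\langle\tilde R_{11}\Lambda\beta,\beta\rangle\big]dt\Big\}.
\end{aligned}
$$

*Proof.* The bound on $R_{22}$ was proved at the start of this section. Apply Proposition 4.1 and Theorems 4.2 and 4.3 to $\tilde J$, and write out (4.8)–(4.10) and (4.12) using (4.6). Then return to $J$ by $u=v-FZ$ and (4.2). ∎

**Remark 4.5.** Expanding $r_1,r_2,Z,v$ gives the formulas of [10, Theorem 4.4], with two corrections to the February 2022 preprint. (We have not compared the statement in the journal version.)

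- The preprint has $\rho_1$ where $\tilde\rho_1$ is needed. The shifted term already appears in the reduction of Wang–Zhang [12].
- It keeps the untransformed $R_{11}$ in the diffusion of $X$ and in two terms of $V$.

For an example, take $n=m=T=1$, $\xi=W(1)$, $\rho_2=1$, all four entries of $R$ equal to $1$, and all other data zero. Then (A3) holds, $Z=1$, and
$$
J(\xi;u)=\mathbb E\int_0^1[(1+u)^2+2u]\,dt.
$$
The minimum is $-3$, in agreement with (ii), whereas the uncorrected formula gives $0$.

## 5 Conclusion

For bounded deterministic coefficient matrices and a uniformly convex cost, Problem (BSLQ) can be solved without forward linear-quadratic theory. Any regular solution of the Riccati equation determines the value function for all nonhomogeneous data, and uniform convexity bounds that value function. Two deterministic pulses turn this into pointwise bounds, which rule out both blow-up of $\Sigma$ and degeneration of $I+\Sigma\tilde R_{11}$. Existence and uniqueness then follow from elementary facts about ordinary differential equations.
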